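# Pricing Experimental Design Beyond the Worst-Case Noise: When Tail Risk Costs No Revenue

Claude

*Autonomous unpublished manuscript*

## Abstract

A pricing experiment under linear demand faces two known trade-offs. If its expected regret is of order $B$, then the squared error of its elasticity estimate is $\Omega(1/B)$, and its probability of a linear loss is at least $\exp(-O(B))$. Both statements are worst cases over the demand noise. We ask which noise laws cause them, and find that the causes differ.

If the noise is bounded on at least one side, as it must be when demand is nonnegative, the second trade-off disappears: regret $O(\sqrt T)$ is compatible with loss probability $\exp(-\Omega(T))$. This is impossible for every continuous positive density on the whole line. The first trade-off depends on the smoothness of the noise and can survive when the second vanishes. A single design, told neither the noise law nor the horizon, keeps the optimal worst-case guarantees. Over broad classes of laws it also attains the best error and the best tail exponent for each law, up to logarithmic factors.

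## 1. Introduction

A seller who experiments with prices wants to learn the price elasticity, lose little revenue on average, and make a large loss very unlikely. Simchi-Levi & Wang (2023) related these goals under linear demand with additive sub-Gaussian noise. For $\alpha\in(0,1/4]$, their Random Shock Design (RSD) has:

- expected regret $O(T^{1-2\alpha})$;
- squared estimation error $O(T^{2\alpha-1})$;
- probability $\exp(-\Omega(T^{1-2\alpha}/\log\log T))$ of a linear loss.

They proved nearly matching worst-case lower bounds. Call minus the logarithm of the loss probability the *tail exponent*. Their results can then be summarized as

$$\text{tail exponent}\ \simeq\ \text{expected regret}\ \simeq\ 1/\text{squared error}.\tag{1}$$

Relation (1) suggests that exploration buys a single thing, which yields both accuracy and safety. However, a seller faces one noise law, which need not resemble the worst one. For instance, demand cannot be negative, and in the additive model this forces the noise to be bounded below. We therefore ask: *for which noise laws does each trade-off hold, and do the two have the same cause?*

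### 1.1. Main results and contribution

We consider designs that keep the regret guarantee $O(T^{1-2\alpha})$ for every sub-Gaussian law, and study what they can achieve at each particular law. Table 1 gives four examples. Every entry is optimal up to logarithmic factors, and all are attained by one design, the Audited Shock Design (ASD).

| Noise density | Squared error | Tail exponent |
|---|---|---|
| Standard Gaussian | $T^{2\alpha-1}$ | $T^{1-2\alpha}$ |
| Proportional to $(1-y^2)_+^2$ | $T^{2\alpha-1}$ | $T$ |
| Gaussian, doubled on $[-1,1]$ and renormalized | $T^{2\alpha-2}$ | $T^{1-\alpha}$ |
| Uniform on $[-1,1]$ | $T^{2\alpha-2}$ | $T$ |

*Table 1. Optimal performance at expected regret $O(T^{1-2\alpha})$.*

**Between expected revenue and tail risk.** Our main result is that ASD has tail exponent $\Omega(T)$ for every noise law bounded on at least one side. No density or shape condition is needed. Among laws with a continuous positive density on an interval, a linear exponent is attainable if and only if that interval is not the whole line. For a broad class of densities on the whole line, the optimal exponent is $\widetilde\Theta(T\,H_F(T^{-\alpha})^2)$, where $H_F$ measures the Hellinger distance between the noise law and its shifts. In the worst case, ASD also removes the $\log\log T$ factor above.

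**Between causal inference and expected revenue.** The estimation error is governed by $H_F$ alone. Under a mild shape condition, if $H_F(u)^2\asymp u^\gamma$, the optimal squared error is $\widetilde\Theta(T^{2\alpha-2/\gamma})$.

**Between causal inference and tail risk.** Neither quantity determines the other. The third law in Table 1 allows polynomially better inference than the second, yet forces a polynomially smaller tail exponent.

### 1.2. Literature review

**Dynamic pricing.** Random price shocks follow Nambiar et al. (2019); see Chai et al. (2024) for a recent use of local perturbations. Our lower bounds rotate the demand curve about an uninformative price, as in Broder & Rusmevichientong (2012) and Keskin & Zeevi (2014). The closest work is Simchi-Levi & Wang (2023), whose model and metrics we adopt.

**Regret tails.** Salomon & Audibert (2011), Fan & Glynn (2021) and Simchi-Levi et al. (2023) use changes of measure to show that small expected regret limits the tail of a bandit policy. Panda & Agrawal (2026) and Gupta et al. (2026) obtain sharp exponents at the scale of the exploration budget. We use the same lower-bound technique. We know of no earlier pricing design that combines sublinear regret for all sub-Gaussian laws with a linear exponent at arbitrarily small loss levels.

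Our audit is inspired by variable-length feedback coding, where a tentative decision is followed by a confirmation phase and an impossible output permits error-free confirmation (Burnashev 1976; Yamamoto & Itoh 1979). Here the seller knows neither which outcomes are impossible nor whether any are.

**Adaptation to unknown noise.** Estimators that exploit irregular noise are studied by Kao et al. (2024), Compton & Valiant (2025), Compton & Schramm (2026) and Wang & Gao (2026). We do not claim such rates as new for static estimation. We take interval statistics from Compton and Valiant, and the principle of making residuals independent of regressors from Manski (1983). Lemma 1(iii) is a form of the reverse data processing inequality of Bhatt et al. (2021) and Pensia et al. (2023).

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. In upper bounds they depend only on $\alpha$, $d$ and the constants in Assumptions 1 and 2. A term $n^{-\omega(1)}$ decays faster than every power of $n$, uniformly over instances. Tildes in $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

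## 2. Formulation

In period $t$ the seller sees a context $x_t\in\mathcal X=\{1\}\times[0,1]^{d-1}$, charges $p_t\in[\underline p,\overline p]$, and observes $D_t=D_t(p_t)$, where

$$D_t(p)=bp+\theta^\top x_t+\varepsilon_t .$$

The contexts are i.i.d. The noises are i.i.d. with law $F$ and are independent of the contexts. The optimal price is $p_t^*=\phi^\top x_t$, where $\phi=-\theta/(2b)$.

**Assumption 1.** We have $b\in[\underline b,\overline b]$ for known $\underline b<\overline b<0$, and $\lambda_{\min}(\mathbb E[xx^\top])\ge c_0>0$. The law $F$ has mean zero and is $\sigma^2$-sub-Gaussian.

**Assumption 2.** We have $0\le\underline p<\overline p-2$, and $\phi$ lies in the compact convex set

$$\Phi=\{\varphi:\ \underline p+1\le\varphi^\top x\le\overline p-1\text{ for all }x\in\mathcal X\}.$$

Assumption 2 adds one requirement to the model of Simchi-Levi and Wang: optimal prices keep a known distance from the ends of the price range. We take that distance as the unit of price. An instance $\nu$ is *interior* if $b\in(\underline b,\overline b)$ and $\phi\in\operatorname{int}\Phi$. We write $\mathcal E(F)$ for the instances with noise law $F$.

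**Causality.** The error of an estimator $\hat b_T$ is $e_\nu^2=\mathbb E(\hat b_T-b)^2$.

**Revenue.** The realized regret $R_\nu(T)=\sum_t[p_t^*D_t(p_t^*)-p_tD_t(p_t)]$ satisfies

$$R_\nu(T)=\sum_{t\le T}(p_t^*-p_t)(D_t+bp_t^*)=|b|\sum_{t\le T}(p_t-p_t^*)^2+\sum_{t\le T}(p_t^*-p_t)\varepsilon_t.\tag{2}$$

Fix $\alpha\in(0,1/4]$. Let $\Pi_\alpha$ contain the designs, possibly randomized and dependent on $T$, with $\sup_\nu\mathbb E R_\nu(T)=O(T^{1-2\alpha})$.

**Risk.** The tail exponent at loss level $c>0$ is $\Lambda_\nu(T,c)=-\log\mathbb P(R_\nu(T)\ge cT)$.

**Noise.** If $F$ is bounded below, its *edge mass* $m_F(s)$ is the mass within distance $s$ of the lowest point of its support. If $F$ is bounded only above, we use the highest point. In both cases $m_F(s)>0$ for every $s>0$.

Let $F_v$ be the law of $\varepsilon+v$. With $J$ ranging over intervals, define

$$H_F(u)=\sup_{|v|\le u}\big\|\sqrt{dF}-\sqrt{dF_v}\big\|_2,\qquad \rho_F(u)=\sup_{|v|\le u}\sup_J\big|\sqrt{F(J)}-\sqrt{F_v(J)}\big|.$$

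Two classes of densities $f$ appear in the matching bounds.

- $F$ is *$k$-simple* if every set $\{y:f(y-v)<\lambda f(y)\}$ is a union of at most $k$ intervals. Log-concave densities are simple. So are densities with finitely many polynomial or Gaussian pieces.
- $F$ is *tempered* if $f>0$ and, for some $A$, $|\log f(y+v)-\log f(y)|\le A(1+|y|)^A$ for all $y$ and all $|v|\le1$. Jumps are allowed.

**Lemma 1.**

*(i) We have $\rho_F\le H_F$, and both are nondecreasing and subadditive. In particular, $H_F(v)^2\le2(1+v^2/u^2)H_F(u)^2$ for $u>0$ and $v\ge0$.*

*(ii) We have $\rho_F(u)\ge\kappa(u\wedge1)$.*

*(iii) If $F$ is $k$-simple, then $H_F(u)^2\le4k\rho_F(u)^2\log(e/\rho_F(u))$.*

*Proof.* Part (i) follows from the triangle inequality and translation invariance.

For (ii), Chebyshev's inequality gives $F([-2\sigma,2\sigma])\ge3/4$. A disjoint translate of this interval has mass at most $1/4$, so $\rho_F(5\sigma)\ge1/3$. Now use subadditivity.

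For (iii), write $\rho=\rho_F(u)$ and $g=f(\cdot-v)$ with $|v|\le u$. For $0<\lambda<1$, let $A_\lambda=\{g<(1-\lambda)^2f\}$. The triangle inequality in $\mathbb R^k$ gives

$$\lambda\sqrt{F(A_\lambda)}\le\sqrt{F(A_\lambda)}-\sqrt{F_v(A_\lambda)}\le\sqrt k\,\rho .$$

Hence

$$\int_{g<f}(\sqrt f-\sqrt g)^2=\int_0^12\lambda F(A_\lambda)\,d\lambda\le\rho^2+2k\rho^2\log(1/\rho).$$

Replacing $v$ by $-v$ handles the region $g>f$. ∎

## 3. Between Causal Inference and Expected Revenue

We first bound the estimation error from below for each noise law. We then present ASD and bound its error and regret.

### 3.1. A lower bound

All our lower bounds use one construction. Take an interior instance $\nu$, a small $h>0$ and an admissible noise law $G$. Let $\nu'$ have the same context law, noise law $G$, and parameters

$$b'=b+h,\qquad \phi'=\frac{2b}{b+b'}\,\phi .$$

Put $p_t'=\phi'^\top x_t$ and $\Delta_t=p_t-p_t'$. The mean demand under $\nu'$ exceeds that under $\nu$ by exactly $h\Delta_t$. By (2), each $\pi\in\Pi_\alpha$ has a constant $C_\pi$ such that

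$$\mathbb E_{\nu'}\sum_{t\le T}\Delta_t^2\le C_\pi T^{1-2\alpha}.\tag{3}$$

**Theorem 1.** *Let $u_T>0$ satisfy $H_F(u_T)^2\le1/(256T)$. For every $\pi\in\Pi_\alpha$ and every estimator,*

$$\sup_{\nu\in\mathcal E(F)}e_\nu^2=\Omega(T^{2\alpha}u_T^2).$$

*Proof.* Take $G=F$ and $h=T^\alpha u_T/\sqrt{C_\pi}$. By Lemma 1, $u_T=O(T^{-1/2})$, so $h\to0$ and $\nu'$ is admissible for large $T$.

Let $1-a_t$ be the Hellinger affinity between the two conditional laws of $D_t$, given the past, $x_t$ and $p_t$. Then $a_t\le\frac12H_F(h|\Delta_t|)^2$. Lemma 1(i) and (3) give

$$\mathbb E_{\nu'}\sum_ta_t\le2TH_F(u_T)^2\le1/128.$$

We use a standard stopping argument. Halt the experiment before observing $D_t$ if $\sum_{l\le t}a_l>1/32$. Under $\nu'$ this happens with probability at most $1/4$.

The geometric mean of the two halted laws is a probability measure multiplied by $\prod(1-a_t)\ge31/32$, where the product runs over observed periods. Their affinity is therefore at least $31/32$, and their total variation distance is at most $1/4$. The full laws are thus within total variation $1/2$. Le Cam's two-point bound gives $\max(e_\nu^2,e_{\nu'}^2)\ge h^2/16$. ∎

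### 3.2. An audited design

ASD runs in epochs of doubling length. Each epoch estimates $b$ from small random shocks. It then audits the estimate with large shocks, until the resulting residuals span nearly all the residuals seen earlier in the epoch.

The estimate uses a measure of dependence. Let $\mathcal C$ be the class of intersections of at most four open or closed half-spaces in $\mathbb R^{d+2}$. Given data $(z_l,D_l)_{l\le n}$ with $z_l\in\mathbb R^{d+1}$, let $P_n^w$ be the empirical law of $(z_l,D_l-w^\top z_l)$. Let $Q_n^w$ be the product of its two marginals, and set

$$S_n(w)=\sup_{A\in\mathcal C}\big|\sqrt{P_n^w(A)}-\sqrt{Q_n^w(A)}\big|,\qquad W=\Big\{w:\ S_n(w)\le\min S_n+\frac{\log n}{\sqrt n}\Big\}.$$

Let $I$ be the smallest closed interval containing the last coordinates of all $w\in W$. The function $S_n$ takes finitely many values, on semialgebraic sets, so these objects are well defined and measurable.

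**Algorithm 1: Audited Shock Design (ASD)**

Choose any $\phi_2\in\Phi$. For $j=2,3,\dots$, set $n=2^j$, $\delta=n^{-\alpha}$ and $\tau=1/\log n$, and do the following.

1. **Shock.** For $n$ periods, draw $\xi_l$ uniformly from $[-1,1]$ and charge $\phi_j^\top x_l+\delta\xi_l$. Regress $D_l$ on $z_l=(x_l,\xi_l)$ by least squares. Call the coefficients $\tilde w=(\tilde a,\tilde w_\xi)$ and the residuals $r_1,\dots,r_n$.

2. **Estimate.** Project $\tilde w_\xi$ onto $I$, divide by $\delta$, and project onto $[\underline b,\overline b]$. Call the result $\hat b$.

3. **Audit.** For $i=1,2,\dots$:
   - Charge $\phi_j^\top x+1$ in one period and $\phi_j^\top x-1$ in the next. Record the two values of $D-\tilde a^\top x$ as $Y_i^+$ and $Y_i^-$.
   - Set $\tau_i=\max(\tau,\sqrt{i/n})$. Set $b_i=\hat b$ if $i<\tau^2n$, and $b_i=\frac1{2i}\sum_{l\le i}(Y_l^+-Y_l^-)$ otherwise.
   - Stop, with $N=i$, if for each sign at most $\tau_in$ of the residuals $r_1,\dots,r_n$ lie outside
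   $$\Big[\min_{l\le i}(Y_l^\pm\mp b_i)-\tau_i,\ \ \max_{l\le i}(Y_l^\pm\mp b_i)+\tau_i\Big].\tag{4}$$

4. **Update.** Let $\check b$ be the projection of $b_N$ onto $[\underline b,\overline b]$. Let $\phi_{j+1}$ be the projection of $\phi_j/2-\tilde a/(2\check b)$ onto $\Phi$.

All prices are feasible. Since $\tau_n=1$, we have $N\le n$, so epoch $j$ ends by period $6\cdot2^j$. For $T\ge24$, let $j_T$ be the largest $j$ with $6\cdot2^j\le T$. At time $T$, ASD reports the estimate $\hat b$ of epoch $j_T$. Since $2^{j_T}>T/12$, the epochs up to $j_T+4$ cover the horizon.

**Theorem 2.** *Uniformly over all instances, ASD satisfies the following.*

*(i) $\mathbb ER_\nu(T)=O(T^{1-2\alpha})$ and $e_\nu^2=O(T^{2\alpha-1})$. The audits take $O(\log^4T)$ periods in expectation.*

*(ii) If $\rho_F(u)\ge21\log T/\sqrt T$, then $e_\nu^2\le T^{2\alpha}u^2+T^{-\omega(1)}$.*

Thus ASD belongs to $\Pi_\alpha$. Combining part (ii) with Lemma 1(iii) and Theorem 1 gives the optimal error.

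**Corollary 1.** *Suppose $F$ is simple and $H_F(u)^2\asymp u^\gamma$ as $u\to0$, for some $\gamma>0$. The optimal value of $\sup_{\nu\in\mathcal E(F)}e_\nu^2$ over $\Pi_\alpha$ is $\widetilde\Theta(T^{2\alpha-2/\gamma})$, and ASD attains it.*

#### 3.2.1. Proof of Theorem 2

Fix an epoch and condition on the history before it. The data of Step 1 are i.i.d. and satisfy

$$D_l=w^{*\top}z_l+\varepsilon_l,\qquad w^*=(a,b\delta),\qquad a=\theta+b\phi_j .$$

Let $\eta=\|\tilde w-w^*\|_1$. We have $\mathbb E[zz^\top]\succeq(c_0\wedge\frac13)\mathrm{Id}$. Applying Hoeffding's inequality to the entries of $\sum z_lz_l^\top$ and the sub-Gaussian bound to those of $\sum z_l\varepsilon_l$ gives

$$\mathbb P(\eta>s)\le Ce^{-\kappa n(s^2\wedge1)}.\tag{5}$$

Since $\phi=\phi_j/2-a/(2b)$ and $\Phi$ is compact and convex,

$$\|\phi_{j+1}-\phi\|\le C\big((\eta\wedge1)+|\check b-b|\big).\tag{6}$$

**Lemma 2.**

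*(i) With probability $1-n^{-\omega(1)}$, we have $|\hat b-b|\le\eta/\delta$.*

*(ii) If $\rho_F(u)\ge6\log n/\sqrt n$, then $\mathbb P(|\hat b-b|>u/\delta)\le Cn^Ce^{-\kappa n\rho_F(u)^2}$.*

*Proof.* Let $P^w$, $Q^w$ and $S$ be the population versions of $P_n^w$, $Q_n^w$ and $S_n$. Independence gives $S(w^*)=0$.

*Sampling error.* Put $Z=\sup_{A\in\mathcal C}|\sqrt{P_n^w(A)}-\sqrt{P^w(A)}|$. This does not depend on $w$, because $\mathcal C$ is invariant under invertible linear maps.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). They state that each of $\sup_A(P-P_n)(A)/\sqrt{P(A)}$ and $\sup_A(P_n-P)(A)/\sqrt{P_n(A)}$ exceeds $y$ with probability at most $4\mathcal S e^{-ny^2/4}$. Here $\mathcal S$ is the shatter coefficient on $2n$ points, which for $\mathcal C$ is at most $(2n+1)^{4(d+3)}$. Therefore

$$\mathbb P(Z\ge y)\le Cn^Ce^{-ny^2/4}.\tag{7}$$

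The cylinder over any section of a set in $\mathcal C$ is again in $\mathcal C$. By Fubini's theorem and the triangle inequality in $L^2$, replacing one marginal of $Q_n^w$ by its population version changes $\sqrt{Q_n^w(A)}$ by at most $Z$. The same holds for the other marginal. Hence $|S_n(w)-S(w)|\le3Z$ for all $w$.

*Identification.* Write $v=w^*-w=(v_x,v_\xi)$. For an interval $J$ and $\lambda\in[0,1]$, consider

$$A=\{(z,y):\ \xi\in[\lambda-1,\lambda],\ y-v^\top z\in J\}\in\mathcal C .$$

Let $L$ be the law of $\varepsilon+v^\top z'-v_x^\top x-v_\xi\xi_0$, where $z'$ is a copy of $z$, $\xi_0$ is uniform on $[-1,0]$, and the four variables are independent. Then

$$P^w(A)=\tfrac12F(J),\qquad Q^w(A)=\tfrac12L(J+\lambda v_\xi).$$

Thus $|\sqrt{F(J)}-\sqrt{L(J+\lambda v_\xi)}|\le\sqrt2\,S(w)$. Apply this also with $(J+\lambda v_\xi,0)$ in place of $(J,\lambda)$. The triangle inequality eliminates $L$ and gives

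$$\rho_F(|v_\xi|)\le3S(w).\tag{8}$$

*Conclusion.* If $3Z\le\log n/\sqrt n$, then $w^*\in W$, so both projections in Step 2 can only reduce the error. With (7), this proves (i).

If $|\hat b-b|>u/\delta$, then some $w\in W$ has $|v_\xi|>u$. Every $w\in W$ satisfies $S(w)\le6Z+\log n/\sqrt n$. By (8) and the hypothesis of (ii), $Z\ge\rho_F(u)/36$. Now apply (7). ∎

The next lemma shows that, under every noise law, the audit is short and rarely does harm.

**Lemma 3.**

*(i) $\mathbb EN=O(\log^3n)$ and $\mathbb P(\check b\ne\hat b)=n^{-\omega(1)}$.*

*(ii) For $\lambda\in[\tau,1]$, $\mathbb P(N>\lceil\lambda^2n\rceil)\le Ce^{-\kappa n\lambda^4}$.*

*(iii) For $s\in(0,1]$, $\mathbb P(\check b\ne\hat b,\ |\check b-b|>2s)\le Cne^{-\kappa n\tau^2s^2}$.*

*Proof.* Extend the audit to $n$ pairs with auxiliary draws, and call its noises $\varepsilon_l^\pm$. Then

$$|r_l-\varepsilon_l|\le\eta,\qquad |Y_l^\pm\mp b-\varepsilon_l^\pm|\le\eta.\tag{9}$$

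By (5), (9) and the sub-Gaussian bound,

$$\mathbb P(|b_i-b|>2s)\le Ce^{-\kappa is^2}\qquad(\tau^2n\le i\le n,\ \ s\le1).\tag{10}$$

A union bound over these $i$ proves (iii).

Now fix $i\le n$. Choose quantiles $q_-$ and $q_+$ with

$$\mathbb P(\varepsilon<q_-)\le\tau_i/4\le\mathbb P(\varepsilon\le q_-),\qquad \mathbb P(\varepsilon>q_+)\le\tau_i/4\le\mathbb P(\varepsilon\ge q_+).$$

Except with probability $4e^{-i\tau_i/4}$, each sample $(\varepsilon_l^\pm)_{l\le i}$ has minimum at most $q_-$ and maximum at least $q_+$. By Chernoff's bound, except with probability $e^{-n\tau_i/6}$, at most $\tau_in$ noises of Step 1 lie outside $[q_-,q_+]$. On these events, (9) shows that the stopping rule holds at $i$ whenever $2\eta+|b_i-b|\le\tau_i$. Therefore

$$\mathbb P(N>i)\le5e^{-i\tau_i/6}+\mathbb P(\eta>\tau_i/4)+\mathbb P(|b_i-b|>\tau_i/2).\tag{11}$$

For (ii), take $i=\lceil\lambda^2n\rceil$, so that $\tau_i\ge\lambda$, and use (5) and (10).

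For (i), take $i=\lceil\log^3n\rceil$. For large $n$ we have $i<\tau^2n$, so $b_i=\hat b$ and $\tau_i=\tau$. Since $n\delta^2\ge\sqrt n$, Lemma 2(i) and (5) show that (11) is $n^{-\omega(1)}$. Both claims follow, using $N\le n$. ∎

By (5) and Lemma 2(i), $\mathbb E(\hat b-b)^2\le Cn^{2\alpha-1}$. Lemma 3(i) and (6) give the same bound for $\mathbb E\|\phi_{j+1}-\phi\|^2$. Writing $N_j$ for the audit length in epoch $j$, we have on every sample path

$$\sum_{t\le T}(p_t-p_t^*)^2\le C\sum_{j\le j_T+4}\Big(2^{j(1-2\alpha)}+2^j\|\phi_j-\phi\|^2+N_j\Big).\tag{12}$$

Taking expectations and using $2\alpha\le1-2\alpha$ proves Theorem 2(i). Part (ii) is Lemma 2(ii) with $n=2^{j_T}\in(T/12,T/6]$. ∎

## 4. Between Expected Revenue and Tail Risk

Section 4.1 bounds the tail of ASD, and Section 4.2 gives the matching lower bounds. Section 4.3 compares the two trade-offs.

### 4.1. Tail risk of ASD

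**Theorem 3.** *Fix $c\in(0,1]$. ASD satisfies the following.*

*(i) Uniformly over all instances,*

$$\Lambda_\nu(T,c)=\Omega\Big(T\rho_F(T^{-\alpha})^2\wedge\frac T{\log^2T}\Big).$$

*In particular, $\Lambda_\nu(T,c)=\Omega(T^{1-2\alpha})$.*

*(ii) If $F$ is bounded below or above, then*

$$\liminf_{T\to\infty}\ \inf_{\nu\in\mathcal E(F)}\frac{\Lambda_\nu(T,c)}T\ \ge\ \kappa c\,\big(\sqrt c\wedge m_F(\kappa\sqrt c)\big)^4\ >\ 0 .$$

Take $\alpha=1/4$. Then ASD has regret $O(\sqrt T)$ on all instances, and loss probability $\exp(-\Omega(T))$ whenever demand is nonnegative.

The reason is that the noise law can be learned without price variation, so its edge is located from order $T$ observations at no cost. A wrong slope moves one group of audit residuals away from that edge, and no realization of the audit noise can bring it back. Bad luck in the audit can then delay the acceptance of a good estimate, but cannot cause the early acceptance of a bad one.

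#### 4.1.1. Proof of Theorem 3

**Lemma 4.** *Let $F$ be bounded below or above. Let $s\in(0,1]$ and $\lambda=(s\wedge m_F(s))/4$. In any epoch with $\tau\le\lambda$,*

$$\mathbb P(|\check b-b|>2s)\le Ce^{-\kappa n\lambda^4}.$$

*Proof.* Suppose the support has a lowest point $\ell$; the other case is symmetric. Consider three events:

- $\eta\le s/4$;
- $N\le\lceil\lambda^2n\rceil$;
- more than $nm_F(s)/2$ noises of Step 1 lie in $[\ell,\ell+s]$.

By (5), Lemma 3(ii) and Chernoff's bound, all three hold except with probability $Ce^{-\kappa n\lambda^4}$. Assume that they hold.

Since $1/n\le\tau^2\le\lambda^2$, we have $\tau_N\le2\lambda\le m_F(s)/2$. By (9), more than $\tau_Nn$ residuals are at most $\ell+s+\eta$. For each sign, the stopping rule puts one of them inside the interval (4). Hence

$$\min_{l\le N}(Y_l^\pm\mp b_N)\le\ell+s+\eta+\tau_N .$$

Every audit noise is at least $\ell$, so (9) also gives

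$$\min_{l\le N}(Y_l^\pm\mp b_N)\ge\ell\pm(b-b_N)-\eta .$$

Using both signs, $|b_N-b|\le s+2\eta+\tau_N\le2s$. Projection does not increase this error. ∎

Put $s=\kappa_1\sqrt c$ for a small constant $\kappa_1$. Call an epoch $j\le j_T+4$ *late* if $n=2^j\ge s^2T$. Late epochs have $n\le3T$, so their number is bounded independently of $T$. Call a late epoch *good* if

$$\eta\le s,\qquad N\le\lceil s^2n\rceil,\qquad|\check b-b|\le2s .$$

Suppose that $T$ is large and all late epochs are good. The first late epoch ends by period $12s^2T$. In all later epochs, (6) gives $\|\phi_j-\phi\|\le Cs$. By (12),

$$|b|\sum_{t\le T}(p_t-p_t^*)^2\le C(s^2T+T^{1-2\alpha})\le cT/2,$$

provided $\kappa_1$ is small enough.

The last sum in (2) is a martingale with sub-Gaussian increments. It reaches $cT/2$ with probability at most $e^{-\kappa c^2T}$. By (5) and Lemma 3(ii), the first two conditions for a good epoch fail with probability at most $Ce^{-\kappa s^6T}$. For large $T$ we conclude that

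$$\mathbb P(R_\nu(T)\ge cT)\le e^{-\kappa s^6T}+\sum_{j\text{ late}}\mathbb P(|\check b-b|>2s\text{ in epoch }j).\tag{13}$$

Lemma 4 and $n\ge s^2T$ now prove part (ii).

For part (i), every late epoch has $\delta\ge T^{-\alpha}/2$. Subadditivity gives

$$\rho_F(2s\delta)\ge\tfrac s2\,\rho_F(T^{-\alpha})\ge\kappa sT^{-1/4}.$$

So Lemma 2(ii) applies with $u=2s\delta$ for large $T$. Together with Lemma 3(iii), it bounds each summand in (13) by

$$CT^C\Big(e^{-\kappa s^4T\rho_F(T^{-\alpha})^2}+e^{-\kappa s^4T/\log^2T}\Big).$$

Both exponents are $\Omega(T^{1-2\alpha})$, the first by Lemma 1(ii). They therefore absorb the polynomial factor. ∎

### 4.2. A lower bound

**Theorem 4.** *Let $\nu$ be an interior instance with noise law $F$. Let $c>0$ be small enough, depending only on $\nu$, and put $s_c=3\overline p\sqrt{|b|c}$. Every $\pi\in\Pi_\alpha$ satisfies the following.*

*(i) If $F$ is tempered, then $\Lambda_\nu(T,c)=\widetilde O\big(TH_F(T^{-\alpha})^2\big)$.*

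*(ii) Suppose $F$ has a density that is continuous and positive on an open interval $U$ and zero elsewhere. Let $K$ be a nondegenerate compact interval with $K+[-s_c,s_c]\subset U$ and $\mathbb E[\varepsilon\mid\varepsilon\in K]=0$. Then*

$$\limsup_{T\to\infty}\Lambda_\nu(T,c)/T\le-\log F(K).$$

*Proof.* Use the instance $\nu'$ of Section 3.1 with $h=3\sqrt{|b|c}$. Take $c$ so small that $\nu'$ is admissible and $s_c\le1$. The law $G$ is chosen below.

By the first expression in (2), $R_\nu(T)$ is a function of the observed data. We evaluate it on data generated by $\nu'$, whose noises we call $\varepsilon_t'$. Since

$$D_t+bp_t^*=b(p_t'-p_t^*)+b'\Delta_t+\varepsilon_t',$$

we obtain

$$R_\nu(T)\ge|b|\sum_t(p_t'-p_t^*)^2-C\sum_t|\Delta_t|+\sum_t(p_t^*-p_t)\varepsilon_t'.$$

Because $p_t^*\ge1$, we have $p_t'-p_t^*\ge h/(2|b|)$. The first term is therefore at least $9cT/4$. The second is $o(T)$ in probability by (3), and the third has variance $O(T)$. Thus $\mathbb P_{\nu'}(R_\nu(T)\ge cT)\to1$.

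The data processing inequality and the chain rule for relative entropy now give

$$\Lambda_\nu(T,c)\le(1+o(1))\Big(\log2+\mathbb E_{\nu'}\sum_{t\le T}\mathrm{KL}(G\,\|\,F_{-h\Delta_t})\Big),\tag{14}$$

where $|h\Delta_t|\le s_c$.

*Part (i).* Take $G=F$. We use the elementary inequality

$$r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2,\qquad r\ge0 .$$

Apply it with $r=f(y)/f(y-v)$, multiply by $f(y-v)$ and integrate. Split the integral at $|y|=\log T$. Temperedness and the sub-Gaussian tails give, for $|v|\le1$ and a constant $C_F$,

$$\mathrm{KL}(F\|F_v)\le C_F(\log T)^AH_F(|v|)^2+C_F/T .$$

By Lemma 1(i) with $u=T^{-\alpha}$ and by (3),

$$\mathbb E_{\nu'}\sum_tH_F(h|\Delta_t|)^2\le2(1+h^2C_\pi)\,TH_F(T^{-\alpha})^2 .$$

Substituting into (14) proves (i), since $TH_F(T^{-\alpha})^2\to\infty$.

*Part (ii).* Take $G=F(\cdot\mid K)$. We first check that $G$ is admissible. Subtract from any convex function its secant line through the endpoints of $K$. The difference is nonpositive on $K$, where $G\ge F$, and nonnegative elsewhere, where $G\le F$. Since $F$ and $G$ have the same mean, the convex function has no larger expectation under $G$. In particular, $G$ is $\sigma^2$-sub-Gaussian.

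The function $v\mapsto\mathrm{KL}(G\|F_v)$ is continuous on $[-s_c,s_c]$ and equals $-\log F(K)$ at zero. For each $\epsilon>0$, it is therefore at most $-\log F(K)+\epsilon+C_\epsilon v^2$ on that interval. Insert this in (14), use (3), and let $\epsilon\to0$. ∎

**Corollary 2.** *Let $F$ have a density that is continuous and positive on an open interval $U$ and zero elsewhere. Let $\nu\in\mathcal E(F)$ be interior and let $c$ be small.*

- *If $U\ne\mathbb R$, the optimal tail exponent over $\Pi_\alpha$ is $\Theta(T)$, and ASD attains it.*
- *If $U=\mathbb R$, every design in $\Pi_\alpha$ has tail exponent $o(T)$.*

*Proof.* For each negative $y\in U$, continuity gives a positive $y'\in U$ such that $K=[y,y']$ has conditional mean zero. These intervals exhaust $U$ as $y$ decreases to $\inf U$.

If $U\ne\mathbb R$, fix one such $K$, take $c$ small, and combine Theorems 3(ii) and 4(ii). If $U=\mathbb R$, every such $K$ is allowed for the same $c$, and $-\log F(K)\to0$. ∎

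**Corollary 3.** *Let $F$ be simple and tempered, let $\nu\in\mathcal E(F)$ be interior, and let $c$ be small. The optimal tail exponent over $\Pi_\alpha$ is $\widetilde\Theta\big(TH_F(T^{-\alpha})^2\big)$, and ASD attains it.*

*Proof.* Lemma 1(ii) and (iii) give $H_F(T^{-\alpha})^2=O(\rho_F(T^{-\alpha})^2\log T)$. Combine Theorems 3(i) and 4(i), using $H_F^2\le2$. ∎

**Remark.** Some dependence on the edge mass in Theorem 3(ii) is necessary. For a symmetric density as in Corollary 2 on a bounded interval, Theorem 4(ii) bounds the exponential rate of every design by $-\log(1-2m_F(s_c))$. This tends to zero as the edge becomes thin. Our linear exponent is thus not uniform over noise laws, and it does not contradict the worst-case lower bound of Simchi-Levi & Wang (2023).

### 4.3. Between causal inference and tail risk

We can now verify Table 1. All four laws are symmetric, $1$-sub-Gaussian and simple.

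In the first two rows, $\sqrt f$ is absolutely continuous with a square-integrable derivative, so $H_F(u)^2\asymp u^2$. In the last two rows, $\sqrt f$ is piecewise smooth with two jumps, so $H_F(u)^2\asymp u$. Corollary 1 gives the error column. Corollary 2 gives the tail exponents of the second and fourth laws. The first and third laws are tempered, and Corollary 3 gives theirs.

Of these laws, only the Gaussian satisfies relation (1). Estimation error depends on how well *small* changes in slope can be detected, which is what $H_F$ measures. Tail risk depends on how firmly a *fixed* error in slope can be excluded. A smooth edge leaves the order of the estimation error unchanged, but lets the seller exclude a fixed error with confidence $1-\exp(-\Omega(T))$.

## 5. Discussion

The audit relies on the additive model, in which price shifts the law of demand without changing its shape. Our results do not cover Bernoulli or Poisson demand, whose support does not move with price. The margin in Assumption 2 lets the audit move prices in both directions.

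The results are asymptotic. Lemma 4 applies only once $1/\log n$ is below a fraction of the edge mass, which can take very long for a thin edge. We determine the order $T$ of the exponent, but our bounds on its constant do not match. For laws that are not simple, the upper bounds involve $\rho_F$ and the lower bounds involve $H_F$, and we leave that gap open. Compton & Valiant (2025) show that an analogous gap is unavoidable in adaptive location estimation.

We do not claim that the interval $I$ is cheap to compute. It is needed only for the gains from irregular noise. If the projection onto $I$ is omitted, then $|\hat b-b|\le\eta/\delta$ always holds. Theorem 2(i), Theorem 3(ii) and the worst-case exponent $\Omega(T^{1-2\alpha})$ then remain valid for a design that uses only least squares, counting and convex projection.

## 6. Conclusion

The two trade-offs of a pricing experiment coincide in the worst case but have different causes. The cost of causal inference is set by the smoothness of the noise. The trade-off between expected revenue and tail risk also depends on the support, and it vanishes when the noise is bounded on one side. One design obtains these gains without knowing the noise law and without weakening the order of any worst-case guarantee.
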